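# A Sharp Redundancy Limit for the Canonical-Dual Coherence Condition in Analysis Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Aubel, Studer, Pope, and Bölcskei for $\ell_1$-analysis recovery and separation require $(2k-1)\hat\mu(\mathbf A\mathbf\Psi^\dagger)<1$. We determine how redundant $\mathbf\Psi$ can be if this condition holds and the $k$-analysis-sparse signals span the signal space. When $\mathbf A\mathbf\Psi^\dagger$ has columns of equal norm, the supremum of the redundancy is exactly $3\kappa/2$. Here $\kappa\ge1$ bounds how far the sparse coefficient vectors are from containing a tight frame. For $\kappa=1$, the limit $3/2$ holds without the assumption on the norms. With no bound on $\kappa$, the largest redundancy in dimension $d$ is below $1+\sqrt d$ and, for infinitely many $d$, at least $d^\alpha$ for a small absolute constant $\alpha>0$.

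## I. Introduction

We ask which redundant analysis operators are within reach of a coherence-based recovery guarantee. A signal $\mathbf x\in\mathbb C^d$ is observed through $\mathbf y=\mathbf A\mathbf x+\mathbf e$, with $\mathbf A\in\mathbb C^{m\times d}$ and $\|\mathbf e\|_2\le\varepsilon$, and is estimated by solving
$$
(\mathrm P^*)\qquad \min_{\tilde{\mathbf x}}\ \|\mathbf\Psi\tilde{\mathbf x}\|_1\quad\text{subject to}\quad\|\mathbf y-\mathbf A\tilde{\mathbf x}\|_2\le\varepsilon .
$$
The operator $\mathbf\Psi\in\mathbb C^{n\times d}$ has rank $d$ and redundancy $\rho=n/d$. Aubel *et al.* [1, Cor. 2] showed that the coherence condition
$$
(2k-1)\,\hat\mu(\mathbf A\mathbf\Psi^\dagger)<1 \tag{1}
$$
gives, for the minimizer $\mathbf x^*$,
$$
\|\mathbf x^*-\mathbf x\|_2\le C_0\varepsilon+C_1\sigma_k(\mathbf\Psi\mathbf x). \tag{2}
$$
Their main theorem treats the separation of two components, under a threshold that implies (1) for each of them.

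The threshold in (1) cannot be raised, even for $\mathbf\Psi=\mathbf I$ [2]. That fact says nothing about redundant operators, which are the subject of [1]. For them, two requirements compete:

- The columns of $\mathbf A\mathbf\Psi^\dagger$ must be nearly orthogonal.
- The range of $\mathbf\Psi$, a subspace of relative dimension $1/\rho$, must contain enough $k$-sparse vectors to make the signal model useful.

The second requirement is known to be restrictive. For an operator in general position, every nonzero signal has more than $n-d$ nonzero coefficients [3]; see also [4]. The closest earlier trade-off we know is due to Nelson and Nguyễn [5, Lem. 8]: if $n>20m\ln(1/(2\mu))$, then $n$ unit vectors in $\mathbb R^m$ with coherence at most $\mu$ cannot all have fewer than $1/(4\mu)$ nonzero coordinates in an orthonormal basis. Their result does not decide our question, because $\mathbf A$ can change the inner product arbitrarily, and such preconditioning can lower coherence [6].

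*Contributions.* We show that, for equal column norms, (1) forces $\rho<3\kappa/2$, where $\kappa$ is a condition number of the sparse signal model. This follows from a short trace inequality. Our main result is a construction showing that the bound is sharp for every $\kappa\ge1$, even with Parseval frames and $m\ll d$. In particular, no absolute bound on the redundancy exists. A second construction reaches redundancy polynomial in $d$, and shows that the bound of [5] fails polynomially in non-orthogonal bases.

For $\kappa=1$ we use known equiangular tight frames, whose sparse vectors were studied by Fickus and Lake [7]. For $\kappa>1$ we construct a Gaussian process on a tree and transfer it to a finite graph. The transfer uses a theorem of Lubotzky and Shalom [8] and the homology-cover metric of Arzhantseva, Guentner, and Špakula [9].

*Notation.* We write $\mathcal V$ for the range of $\mathbf\Psi$ and $\mathbf P=\mathbf\Psi\mathbf\Psi^\dagger$ for the orthogonal projector onto it. The operator $\mathbf\Psi$ is Parseval if $\mathbf\Psi^H\mathbf\Psi=\mathbf I$. The smallest and largest column norms of $\mathbf M$ are $\omega_{\min}(\mathbf M)$ and $\omega_{\max}(\mathbf M)$, and its smallest singular value is $\sigma_{\min}(\mathbf M)$. The all-ones matrix is $\mathbf J$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\sigma_k(\mathbf z)$ is the $\ell_1$-distance from $\mathbf z$ to the $k$-sparse vectors. Throughout, $k\ge1$ and $\mathbf A\mathbf\Psi^\dagger$ has no zero column.

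## II. Limits on the Recovery Guarantees

We need one quantity for each of the two requirements.

**Definition 1 (Coherence [1]).** The coherence of $\mathbf M$ is
$$
\hat\mu(\mathbf M)=\max_{i\ne j}\frac{|[\mathbf M^H\mathbf M]_{i,j}|}{\omega_{\min}^2(\mathbf M)}.
$$

**Definition 2 (Anisotropy).** The anisotropy of $\mathbf\Psi$ at sparsity $k$ is
$$
\kappa_k(\mathbf\Psi)=\min\Big\{\frac1d\sum_a\|\mathbf z_a\|_2^2:\ \sum_a\mathbf z_a\mathbf z_a^H\succeq\mathbf P\Big\},
$$
where the minimum is over finite families of $k$-sparse vectors $\mathbf z_a\in\mathcal V$. It is $\infty$ if there is no such family.

The anisotropy depends only on $\mathcal V$. It is finite exactly when the signals with $k$-sparse $\mathbf\Psi\mathbf x$ span $\mathbb C^d$, and the minimum is then attained by compactness. It is at least $1$, with equality exactly when $\mathcal V$ has a tight frame of $k$-sparse vectors. If $\mathbf Z\in\mathbb C^{n\times d}$ has range $\mathcal V$ and $k$-sparse columns, then
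$$
\kappa_k(\mathbf\Psi)\le\frac{\|\mathbf Z\|_F^2}{d\,\sigma_{\min}^2(\mathbf Z)}. \tag{3}
$$
For example, a Parseval operator with $k$-sparse columns has anisotropy $1$.

**Theorem 1.** *Let $\mathbf M=\mathbf A\mathbf\Psi^\dagger$, $\mu=\hat\mu(\mathbf M)$, and $\kappa=\kappa_k(\mathbf\Psi)<\infty$. Then*
$$
\rho\le1+(\kappa-1)\frac{\omega_{\max}^2(\mathbf M)}{\omega_{\min}^2(\mathbf M)}+\kappa(k-1)\mu. \tag{4}
$$
*In particular, if $\kappa=1$ or the columns of $\mathbf M$ have equal norm, then*
$$
\rho\le\kappa\,\big(1+(k-1)\mu\big), \tag{5}
$$
*and (1) implies $\rho<3\kappa/2$.*

The same limit applies to separation. Let $\hat\mu_1\le\hat\mu_2$ be the coherences of the two components. Both entries of the maximum in the threshold of [1, Th. 1] are at most $(1+\hat\mu_2)/(2\hat\mu_2)$, so that threshold implies $(2k_1+2k_2-1)\hat\mu_2<1$. If each component satisfies the hypotheses of (5), adding the two inequalities gives
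$$
\rho_1/\kappa_1+\rho_2/\kappa_2<5/2 .
$$

In two common situations, the argument excludes even a single sparse signal.

**Corollary 2.** *Let $\mathbf\Psi$ be Parseval, let (1) hold, and assume one of the following:*

1. *$\mathbf A=\mathbf I$ and the rows of $\mathbf\Psi$ have equal norm.*
2. *$\mathbf A$ is arbitrary, and a finite irreducible group of unitary matrices permutes the columns of $\mathbf\Psi^H$ up to unimodular factors.*

*Then, for every $\mathbf x$,*
$$
\|\mathbf\Psi\mathbf x\|_1^2\ge\big(1+(\rho-1)(2k-1)\big)\|\mathbf x\|_2^2. \tag{6}
$$
*If $\rho\ge3/2$, only $\mathbf x=\mathbf 0$ has $k$-sparse coefficients. If $\rho\ge4$, the bound (2), with the constant $C_1$ of [1], is at least $\|\mathbf x\|_2$.*

The second case includes the full finite short-time Fourier transform with any window. The first case is in essence the Donoho–Elad spark bound [10] applied to the Naimark complement.

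Our main result is that the factor $\kappa$ and the constant $3/2$ are simultaneously optimal.

**Theorem 3.** *For every $\kappa\ge1$ and $\delta>0$ there are $k$, a Parseval operator $\mathbf\Psi\in\mathbb C^{n\times d}$, and $\mathbf A\in\mathbb C^{m\times d}$ with $m\le\delta d$, such that $\mathbf A\mathbf\Psi^\dagger$ has unit-norm columns, (1) holds, and*
$$
\kappa_k(\mathbf\Psi)\le\kappa,\qquad \rho>\tfrac32\kappa-\delta .
$$

The proof gives no useful bound on $d$ when $\kappa>1$. The next result controls the dimension instead of the anisotropy.

**Theorem 4.** *If (1) holds and $\kappa_k(\mathbf\Psi)<\infty$, then $\rho<1+\sqrt d$. Conversely, there is an absolute constant $\alpha>0$ such that, for arbitrarily large $d$, both hypotheses can be met with $\rho\ge d^\alpha$, with $\mathbf\Psi$ Parseval and $\mathbf A\mathbf\Psi^\dagger$ having unit-norm columns.*

Our proof gives only $\alpha=3\cdot10^{-8}$, and we do not know the best exponent. All proofs are in the Appendix.

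These limits concern the guarantee, not the success of $(\mathrm P^*)$, and they do not apply to D-RIP guarantees [11]. They also identify the step of [1] that has to change. The proof there uses $\mathbf\Psi^\dagger$ only through $\mathbf\Psi^\dagger\mathbf\Psi=\mathbf I$, so any left inverse can replace it, as was done for the D-RIP in [12]. If $\mathbf M$ is any matrix for which $\mathbf A=\mathbf M\mathbf\Psi$ has full row rank, then
$$
\tilde{\mathbf\Psi}=\mathbf\Psi^\dagger+\mathbf A^\dagger\mathbf M(\mathbf I-\mathbf P)
$$
is a left inverse with $\mathbf A\tilde{\mathbf\Psi}=\mathbf M$. The limit $3\kappa/2$ is therefore the price of using the canonical dual.

## III. Numerical Examples

The frames of Lemma 5 below have $\kappa_k=1$, satisfy (1), and attain equality in (5). They approach the limit in moderate dimensions.

| $k$ | $n$ | $d$ | $\hat\mu$ | $\rho$ |
|---|---|---|---|---|
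| 4 | 28 | 21 | 1/9 | 1.333 |
| 8 | 120 | 85 | 1/17 | 1.412 |
| 16 | 496 | 341 | 1/33 | 1.455 |
| 64 | 8128 | 5461 | 1/129 | 1.488 |

By contrast, an undecimated Parseval filter bank with $\rho\ge2$ channels and filters of length $\ell$ has $\kappa_{\rho\ell}=1$. Theorem 1 gives $\hat\mu(\mathbf A\mathbf\Psi^\dagger)\ge(\rho-1)/(\rho\ell-1)$ for every $\mathbf A$. For the one-level Haar filter bank this is $1/3$, so (1) fails at $k=2$, whereas a unit impulse has four nonzero coefficients.

The image experiment in [1] uses $\mathbf A=\mathbf I$ and a transform of redundancy $2$. For any equal-norm Parseval frame of that redundancy, Corollary 2 shows that the separation guarantee covers no nonzero exactly sparse component.

## Appendix: Proofs

### A. Proof of Theorem 1 and Corollary 2

Let $\mathbf G=\mathbf M^H\mathbf M$ and $\omega=\omega_{\min}(\mathbf M)$. Since $\mathbf M\mathbf P=\mathbf M$, we have $\operatorname{tr}\mathbf G=\operatorname{tr}(\mathbf P\mathbf G)$. Every $\mathbf z$ satisfies
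$$
\mathbf z^H\mathbf G\mathbf z\le\sum_iG_{ii}|z_i|^2+\mu\omega^2\big(\|\mathbf z\|_1^2-\|\mathbf z\|_2^2\big). \tag{7}
$$
Take an optimal family in Definition 2 and write $\sum_a\mathbf z_a\mathbf z_a^H=\mathbf P+\mathbf\Delta$. Then $\mathbf\Delta\succeq0$ and $\operatorname{tr}\mathbf\Delta=(\kappa-1)d$. Summing (7) and using $\|\mathbf z_a\|_1^2\le k\|\mathbf z_a\|_2^2$ gives
$$
\operatorname{tr}\mathbf G\le\operatorname{tr}\big((\mathbf P+\mathbf\Delta)\mathbf G\big)\le\sum_i(P_{ii}+\Delta_{ii})G_{ii}+\mu\omega^2(k-1)\kappa d .
$$
Since $P_{ii}\le1$, it follows that
$$
\omega^2(n-d)\le\sum_i(1-P_{ii})G_{ii}\le\omega_{\max}^2(\mathbf M)(\kappa-1)d+\mu\omega^2(k-1)\kappa d .
$$
This is (4). Condition (1) implies $(k-1)\mu<1/2$, which completes the proof of Theorem 1.

For the corollary, let $\|\mathbf x\|_2=1$ and $\mathbf z=\mathbf\Psi\mathbf x$. We claim that
$$
\rho\le1+\mu(\|\mathbf z\|_1^2-1). \tag{8}
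$$
In the first case, this is (7) with $\mathbf G=\mathbf P$ and $G_{ii}=1/\rho$. In the second case, let $\mathbf U$ range over the group. The vectors $\mathbf\Psi\mathbf U\mathbf x$ form a tight frame for $\mathcal V$ by Schur's lemma, and they all have the same $\ell_1$- and $\ell_2$-norms. The preceding argument, with $\mathbf\Delta=\mathbf 0$ and $\|\mathbf z\|_1^2$ in place of $k$, gives (8).

Combining (8) with (1) proves (6). For $\rho\ge3/2$ we get $\|\mathbf z\|_1^2>k$, so $\mathbf z$ is not $k$-sparse. For $\rho\ge4$ we get $\|\mathbf z\|_1\ge2\sqrt k$, hence $\sigma_k(\mathbf z)\ge\sqrt k$. The constant in [1] satisfies $C_1\ge1/\sqrt k$ for Parseval operators, so $C_1\sigma_k(\mathbf z)\ge1$. ∎

### B. Proof of Theorem 3

#### 1) Prerequisites

A *system* is a pair $(\mathcal V,\mathbf M)$, where $\mathcal V\subset\mathbb C^n$ is a subspace with projector $\mathbf P$, and $\mathbf M$ has unit-norm columns and satisfies $\mathbf M\mathbf P=\mathbf M$. If the columns of $\mathbf\Psi$ are an orthonormal basis of $\mathcal V$ and $\mathbf A=\mathbf M\mathbf\Psi$, then $\mathbf A\mathbf\Psi^\dagger=\mathbf M$. It therefore suffices to construct systems.

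We combine two families. The first consists of known equiangular tight frames (cf. [7]), whose properties we verify directly.

**Lemma 5.** *For every power of two $k\ge2$ there is a system with $\kappa_k=1$, $\hat\mu=1/(2k+1)$, and $\rho=3k/(2k+1)$.*

*Proof.* Let $q=2k$ and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. On $\mathbb F_q^2$ put
$$
h(u)=\operatorname{Tr}(u_1u_2),\qquad [u,v]=h(u+v)+h(u)+h(v)=\operatorname{Tr}(u_1v_2+u_2v_1).
$$
Let $\mathcal D=\{u:h(u)=1\}$ and $W_{uv}=(-1)^{[u,v]}$ for $u,v\in\mathcal D$. The indicator of $\mathcal D$ is $(1-(-1)^h)/2$, and $\sum_{z}(-1)^{h(z)+[y,z]}=q(-1)^{h(y)}$. Since $h(u+v)=[u,v]$ on $\mathcal D$, we obtain $\mathbf W^2=2k^2\mathbf I-k\mathbf W$.

The eigenvalues of $\mathbf W$ thus lie in $\{k,-2k\}$, and $\mathbf P=(\mathbf W+2k\mathbf I)/(3k)$ is a projector with diagonal $(2k+1)/(3k)$. Let $\mathcal V$ be its range and let $\mathbf M$ be $\mathbf P$ with normalized columns. This gives the stated $\rho$ and $\hat\mu$.

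For each affine $\mathbb F_q$-line $\ell$ meeting $\mathcal D$, choose $u\in\ell$. Let $\mathbf z_\ell$ have entries $(-1)^{[u,v]}$ for $v\in\ell\cap\mathcal D$ and zeros elsewhere. For $v,v'\in\ell$ we have $[v+u,v'+u]=0$, so $\mathbf z_\ell\mathbf z_\ell^T$ agrees with $\mathbf W$ on $\ell\cap\mathcal D$. Hence
$$
|\ell\cap\mathcal D|^2=\mathbf z_\ell^T\mathbf W\mathbf z_\ell\le k\,|\ell\cap\mathcal D|,
$$
and $\mathbf z_\ell$ is $k$-sparse. Each point lies on $q+1$ lines and each pair of points on one line. Therefore $\sum_\ell\mathbf z_\ell\mathbf z_\ell^T=\mathbf W+q\mathbf I=3k\mathbf P$, so the $\mathbf z_\ell$ lie in $\mathcal V$ and form a tight frame for it. ∎

The second family has large anisotropy.

**Lemma 6.** *Fix $\beta\in(1,3/2)$. For integers $w\to\infty$ there are systems and sparsity levels $k$ with*
$$
\rho=(\beta+o(1))(4/3)^w,\qquad \kappa_k\le(4/3)^w,
$$
$$
k=(\beta+o(1))\,4^{w^2+w}9^{-w},\qquad k\hat\mu\le\beta/3+o(1).
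$$

We prove Lemma 6 in Steps 2–4, using the following published result.

**Lemma 7 (Lubotzky and Shalom [8]).** *Let $\pi$ be a unitary representation of a finitely generated free group $\Gamma$. Given vectors $\xi_1,\dots,\xi_Q$, a finite set $\mathcal F\subset\Gamma$, and $t>0$, there are a finite-dimensional unitary representation $\pi'$ with finite image and vectors $\xi'_1,\dots,\xi'_Q$ such that*
$$
|\langle\pi(\gamma)\xi_i,\xi_j\rangle-\langle\pi'(\gamma)\xi'_i,\xi'_j\rangle|\le t\qquad(\gamma\in\mathcal F,\ 1\le i,j\le Q).
$$

This is the matrix-coefficient form of their theorem that free groups have property FD, that is, that every unitary representation is weakly contained in the family of those factoring through finite quotients.

#### 2) A local construction

Let $\mathbf N_0$ be the square hyperplane–point incidence matrix of $w$-dimensional projective space over $\mathbb F_4$. Put $c=(4^w-1)/3$ and $\lambda=(4^{w-1}-1)/3$. The rows and columns of $\mathbf N_0$ sum to $c$, and
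$$
\mathbf N_0^T\mathbf N_0=(c-\lambda)\mathbf I+\lambda\mathbf J .
$$
The matrix $\mathbf Y_0=(c\mathbf N_0-\lambda\mathbf J)/(c-\lambda)$ satisfies
$$
\mathbf N_0^T\mathbf Y_0=c\mathbf I,\qquad \mathbf Y_0^T\mathbf Y_0=\frac{c^2\mathbf I-\lambda\mathbf J}{c-\lambda}.
$$
Let $\mathbf N=\mathbf N_0^{\otimes w}$ and $\mathbf Y=\mathbf Y_0^{\otimes w}$, with columns $\mathbf n_j$ and $\mathbf y_j$ for $1\le j\le Q$. Set
$$
k_0=c^w,\qquad \eta=\Big(\frac{c(c-\lambda)}{c^2-\lambda}\Big)^w,\qquad R=\lfloor\beta/\eta\rfloor,\qquad k=Rk_0 .
$$
Then $\eta=(1+o(1))(3/4)^w$, and $k$ has the asymptotics stated in Lemma 6. The identities above give the following facts.

- The vector $\mathbf n_j$ has $k_0$ ones. The vector $\mathbf y_j$ equals $1$ at these positions and has modulus at most $\lambda/(c-\lambda)<1/3$ elsewhere.
- We have $\mathbf N^T\mathbf Y=\mathbf N\mathbf Y^T=k_0\mathbf I$ and $\mathbf N^T\mathbf N\succeq(c-\lambda)^w\mathbf I$.
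- We have $\|\mathbf y_j\|_2^2=k_0/\eta$, and the cosine between distinct columns of $\mathbf Y$ has modulus at most $\lambda/(c^2-\lambda)\le1/c$.

Define
$$
\mathbf a_j=\frac{\mathbf y_j}{\|\mathbf y_j\|_2},\qquad \mathbf b_j=\frac{\mathbf n_j-\eta\mathbf y_j}{\sqrt k},\qquad \mathbf E_j=\mathbf a_j\mathbf a_j^T-\mathbf b_j\mathbf b_j^T .
$$
Then $\mathbf b_j\perp\mathbf a_j$ and $\|\mathbf b_j\|_2^2=(1-\eta)/R$. Hence
$$
\mathbf E_j\mathbf y_j=\mathbf y_j,\qquad -R^{-1}\mathbf I\preceq\mathbf E_j\preceq\mathbf I. \tag{9}
$$

Write $\|\cdot\|_{\max}$ for the largest modulus of an entry. We claim that
$$
k\,\|\mathbf E_{j_1}\cdots\mathbf E_{j_\ell}\|_{\max}\le\beta/3+o(1), \tag{10}
$$
uniformly over $\ell\ge1$ and over all sequences in which consecutive indices differ.

For $\ell=1$, we have $k\mathbf E_j=\beta\mathbf y_j\mathbf y_j^T-\mathbf n_j\mathbf n_j^T+o(1)$ entrywise. An entry with both indices in the support of $\mathbf n_j$ is $\beta-1+o(1)$, and $0<\beta-1<\beta/3$. Every other entry has modulus at most $\beta/3+o(1)$.

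For $\ell\ge2$, write $\mathbf E_j=\mathbf U_j\operatorname{diag}(1,-1)\mathbf U_j^T$ with $\mathbf U_j=[\mathbf a_j\ \mathbf b_j]$. Each row of $\mathbf U_j$ has squared norm at most $(R\eta+1)/k\le3/k$. For $j\ne j'$, the spectral norm of $\mathbf U_j^T\mathbf U_{j'}$ is at most
$$
\tau=\frac1c+\frac2{\sqrt R}+\frac1R=o(1).
$$
The left side of (10) is thus at most $3\tau^{\ell-1}=o(1)$, which proves the claim.

#### 3) A process on a tree

Consider the complete bipartite graph with $Q$ *points*, of types $1,\dots,Q$, and $R$ *blocks*. In any cover of this graph, each point has $R$ neighboring blocks and each block has exactly one neighboring point of each type. Let $T$ be the universal cover, which is a tree.

We attach a standard Gaussian vector $\mathbf g_\phi\in\mathbb R^Q$ to every block $\phi$ of $T$. The $R$ blocks around a point of type $j$ are to have joint covariance
$$
\mathbf I_R\otimes\mathbf I_Q+(\mathbf J_R-\mathbf I_R)\otimes\mathbf E_j. \tag{11}
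$$
The eigenvalues of this matrix are $1+(R-1)e$ and $1-e$, where $e$ ranges over the eigenvalues of $\mathbf E_j$. They are nonnegative by (9).

Root $T$ at a block and proceed outward. At each point, draw the $R-1$ child blocks from the Gaussian law (11) conditioned on the parent block, using fresh randomness. The conditional mean of a child is $\mathbf E_j$ times its parent, and siblings have covariance $\mathbf E_j$. Iterated conditioning gives
$$
\mathbb E[\mathbf g_\phi\mathbf g_{\phi'}^T]=\mathbf E_{j_1}\cdots\mathbf E_{j_\ell}, \tag{12}
$$
where $j_1,\dots,j_\ell$ are the types of the points on the path from $\phi$ to $\phi'$. Consecutive types differ, so (10) applies whenever $\phi\ne\phi'$.

For a point $p$ of type $j$, choose a neighboring block $\phi$ and set $f_p=\mathbf y_j^T\mathbf g_\phi/k_0$. The choice does not matter: for another neighbor $\phi'$, the variable $\mathbf y_j^T(\mathbf g_\phi-\mathbf g_{\phi'})$ has variance zero by (9). Let $p(\phi,j)$ denote the neighbor of $\phi$ of type $j$. The identity $\mathbf N\mathbf Y^T=k_0\mathbf I$ gives
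$$
\mathbf g_\phi=\sum_{j=1}^Q\mathbf n_j\,f_{p(\phi,j)}. \tag{13}
$$
The entries of the $\mathbf g_\phi$ are thus nearly orthonormal random variables, and each $f_p$ enters exactly $k$ of them.

#### 4) Passing to a finite graph

Fix $w$. Let $t>0$ be small and choose an integer $r>2$ with $e^{-t(r-2)}\le t$. Constants in $O(\cdot)$ below depend only on $w$ and $\beta$.

*Short distances.* The deck group $\Gamma$ of $T$ is free and finitely generated. It acts freely and transitively on the points of each type. By (12), the covariances of the $f_p$ are $\Gamma$-invariant, so $\pi(\gamma)f_p=f_{\gamma p}$ defines a unitary representation on their closed complex span.

Pairs of points at distance at most $r+2$ fall into finitely many orbits. Lemma 7 therefore gives vectors $\mathbf f'_p$ with $\mathbf f'_{\gamma p}=\pi'(\gamma)\mathbf f'_p$ and
$$
|\langle\mathbf f'_p,\mathbf f'_{p'}\rangle-\mathbb E[f_pf_{p'}]|\le t\qquad\text{if }\operatorname{dist}_T(p,p')\le r+2. \tag{14}
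$$
Free groups are residually finite, so $\ker\pi'$ contains a finite-index normal subgroup $\Lambda$ of $\Gamma$ for which the finite graph $X_1=\Lambda\backslash T$ has girth greater than $r$. The vectors $\mathbf f'_p$ are well defined on the points of $X_1$.

*Long distances.* We suppress the remaining correlations with the $\mathbb Z_2$-homology cover and its wall metric [9]. Fix a vertex $u_0$ of $X_1$. The vertices of $X$ are the pairs $(u,\mathcal E)$, where $u$ is a vertex of $X_1$ and $\mathcal E$ is a set of edges of $X_1$ whose odd-degree vertices form the set $\{u\}\triangle\{u_0\}$. For each edge $e=\{u,u'\}$, join $(u,\mathcal E)$ to $(u',\mathcal E\triangle\{e\})$. Then $X$ is a finite cover of $X_1$. Put
$$
D\big((u,\mathcal E),(u',\mathcal E')\big)=|\mathcal E\triangle\mathcal E'| .
$$
This is a metric in which adjacent vertices have distance $1$. If $1\le D\le r$, then $\mathcal E\triangle\mathcal E'$ is a nonempty forest whose odd-degree vertices lie in $\{u,u'\}$. It is therefore a path of length $D$ from $u$ to $u'$, and $u,u'$ have lifts to $T$ at distance $D$.

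The kernel $e^{-tD}$ is a product of positive semidefinite kernels, one for each edge of $X_1$. Hence there are unit vectors $\mathbf h_p$ with $\langle\mathbf h_p,\mathbf h_{p'}\rangle=e^{-tD(p,p')}$.

*The system.* Let $\mathbf F$ have columns $\mathbf f'_p\otimes\mathbf h_p$, indexed by the $d$ points of $X$, where $\mathbf f'_p$ is pulled back from $X_1$. Let $\mathbf Z$ have rows indexed by the pairs $(\phi,i)$, with $\phi$ a block of $X$ and $1\le i\le Q$. Set
$$
[\mathbf Z]_{(\phi,i),\,p(\phi,j)}=[\mathbf N]_{i,j},
$$
and let all other entries be zero.

Counting the edges of $X$ shows that $\mathbf Z$ has $n=Rd$ rows. Each column has exactly $k$ ones. Summing the bound on $\mathbf N^T\mathbf N$ over the blocks gives $\mathbf Z^T\mathbf Z\succeq R(c-\lambda)^w\mathbf I$. Thus $\mathbf Z$ has rank $d$, and
$$
\frac{\|\mathbf Z\|_F^2}{d\,\sigma_{\min}^2(\mathbf Z)}\le\Big(\frac c{c-\lambda}\Big)^w<\Big(\frac43\Big)^w. \tag{15}
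$$

Consider the $Q\times Q$ submatrix of the Gram matrix of $\mathbf F\mathbf Z^T$ belonging to blocks $\phi,\phi'$. For neighboring points $p$ of $\phi$ and $p'$ of $\phi'$, we have $|D(p,p')-D(\phi,\phi')|\le2$. There are two cases.

- If $D(\phi,\phi')>r$, all entries are $O(t)$ by the choice of $r$.
- If $D(\phi,\phi')\le r$, take lifts $\tilde\phi,\tilde\phi'$ to $T$ at distance $D(\phi,\phi')$. By (13) and (14), the submatrix equals $e^{-tD(\phi,\phi')}\,\mathbb E[\mathbf g_{\tilde\phi}\mathbf g_{\tilde\phi'}^T]+O(t)$.

By (10) and (12), the Gram matrix has diagonal entries $1+O(t)$ and off-diagonal entries of modulus at most $(\beta/3+o(1))/k+O(t)$.

Let $\mathbf C$ be the diagonal matrix of column norms of $\mathbf F\mathbf Z^T$. Put $\mathbf M=\mathbf F(\mathbf C^{-1}\mathbf Z)^T$ and let $\mathcal V$ be the range of $\mathbf C^{-1}\mathbf Z$. This is a system with $\rho=R$. For $t$ small enough in terms of $w$, (3) and (15) give $\kappa_k\le(4/3)^w$, and $k\hat\mu\le\beta/3+o(1)$. This proves Lemma 6. ∎

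#### 5) Combining the two families

Fix $\beta\in(1,3/2)$ and $\zeta>0$ with $(1+\zeta)\beta<3/2$. In Lemma 6,
$$
\log_2k=\log_2\beta+2(w^2+w)-2w\log_23+o(1).
$$
Since $\log_23$ is irrational, there are arbitrarily large $w$ for which a power of two $k'$ lies in $[k,(1+\zeta)k]$. For large such $w$, the system of Lemma 6 satisfies $2k'\hat\mu<1$ and $\kappa_{k'}\le(4/3)^w$. The system of Lemma 5 at level $k'$ also satisfies (1).

Take a block-diagonal direct sum of copies of the two systems, with a rational fraction $s$ of the dimension coming from Lemma 6. It satisfies (1) at level $k'$, and
$$
\kappa_{k'}\le\bar\kappa:=1-s+s(4/3)^w,\qquad \rho=(1-s)\frac{3k'}{2k'+1}+sR\ge(\beta-o(1))\bar\kappa .
$$
Once $(4/3)^w\ge\kappa$, we can choose $s$ so that $\bar\kappa\le\kappa$ is arbitrarily close to $\kappa$. Taking $\beta$ close to $3/2$ and then $w$ large gives $\rho>3\kappa/2-\delta$.

It remains to reduce the number of measurements. Since $\operatorname{rank}\mathbf M\le d$, we may assume that $\mathbf M$ has at most $d$ rows. For an odd prime $\nu$, let $\mathbf B$ be the $\nu\times\nu^2$ matrix with columns $\nu^{-1/2}(e^{2\pi\mathrm i(au^2+bu)/\nu})_{u\in\mathbb F_\nu}$, for $a,b\in\mathbb F_\nu$. By the evaluation of quadratic Gauss sums, its coherence is $\nu^{-1/2}$.

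The system $(\mathbb C^{\nu^2}\otimes\mathcal V,\ \mathbf B\otimes\mathbf M)$ has the same redundancy, no larger anisotropy, and coherence $\max\{\nu^{-1/2},\hat\mu(\mathbf M)\}$. Its ratio of measurements to dimension is at most $1/\nu$. A large $\nu$ completes the proof of Theorem 3. ∎

### C. Proof of Theorem 4

#### 1) Upper bound

The space $\mathcal V$ has a basis of $d$ vectors that are $k$-sparse. Their supports cover all $n$ coordinates, because $\mathbf M=\mathbf M\mathbf P$ has no zero column. Hence $\rho\le k$.

The claim is trivial for $\rho<2$. Otherwise, since $\operatorname{rank}\mathbf M\le d$, the Welch bound [13] gives
$$
\hat\mu^2\ge\frac{n-d}{d(n-1)}\ge\frac1{2d}.
$$
By (1), $\rho\le k<(1+\sqrt{2d})/2<1+\sqrt d$.

#### 2) Construction

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $\mathbf v_i=(\mathbf 1-2\mathbf e_i)/\sqrt3$. These unit vectors form a second basis. They satisfy $|\langle\mathbf v_i,\mathbf e_j\rangle|=3^{-1/2}$ for all $i,j$, and $\langle\mathbf v_i,\mathbf v_j\rangle=-1/3$ for $i\ne j$. Each $\mathbf e_i$ is $\sqrt3/2$ times the sum of the two $\mathbf v_j$ with $j\ne i$.

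Let $w$ be large and $L=10^6w$. A *word* is an $L$-fold tensor product with $w$ factors from $\{\mathbf e_i\}$ and $L-w$ factors from $\{\mathbf v_i\}$. Every word is a combination of $2^w$ columns of the basis $\mathbf F=[\mathbf v_1\ \mathbf v_2\ \mathbf v_3]^{\otimes L}$.

For two words, let $s$ count the positions where both have an $\mathbf e$-factor, and let $t$ count the positions where they have different $\mathbf v$-factors. Their inner product has modulus at most $3^{-(w-s)-t}$. Say that they *conflict* if $s-t\ge w/3$.

Fix one word and draw another uniformly. A given value of $s$ has probability at most $\binom ws(w/L)^s$. Conditionally on it, a given value of $t$ has probability
$$
\binom{L-2w+s}{t}2^t\,3^{-(L-2w+s)}\le\frac{(2L)^t}{t!}\,3^{2w-s-L}.
$$
The probability of a conflict is therefore at most
$$
3^{2w-L}\Big(\frac wL\Big)^{w/3}\sum_{s}\binom ws3^{-s}\sum_{t}\frac{(2w)^t}{t!}=3^{-L}(0.12\,e^2)^w\le3^{-L}\,1.04^{-w}.
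$$
The greedy argument of Gilbert and Varshamov now yields $n=\lceil1.04^w3^L\rceil$ words with no conflict between distinct members. Let $\mathbf M$ have these words as columns. Then $\hat\mu(\mathbf M)\le3^{-2w/3}$, so (1) holds for $k=\lfloor3^{2w/3}/2\rfloor$.

Write $\mathbf M=\mathbf F\mathbf Z^T$, where the real matrix $\mathbf Z$ has $3^L$ columns and $n2^w$ nonzero entries. Split each column of $\mathbf Z$ into as few $k$-sparse pieces as possible, and let $\mathcal V$ be the span of the pieces. Then $(\mathcal V,\mathbf M)$ is a system with $\kappa_k<\infty$. Since $2.08<3^{2/3}$, for large $w$ we have
$$
d\le3^L+n2^w/k\le4\cdot3^L .
$$
Any $k$ columns of $\mathbf M$ are linearly independent by Geršgorin's theorem, so $d\ge k\to\infty$. Finally, $\rho\ge1.04^w/4\ge d^{\,3\cdot10^{-8}}$ for large $w$. ∎

With $\mu=3^{-2w/3}$, these $n$ vectors satisfy the size hypothesis of [5, Lem. 8] for large $w$. Yet each has only $2^w\le\mu^{-0.95}$ nonzero coordinates in the basis $\mathbf F$. This is the polynomial failure mentioned in the introduction.
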